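# Reciprocity Fails by a Polynomial Factor in Gaussian Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under a total power constraint, reversing a Gaussian vector channel does not change its capacity. The same invariance underlies uplink–downlink duality, and several relaying strategies also satisfy it. This paper shows that the capacity of a relay network can violate it by a polynomial factor, even with a single message. For every power of 16, $M\ge 256$, a two-hop network with directed links, $M$-antenna terminals and $M^{17/4}$ single-antenna relays is constructed. At total power $4M$ its capacity is at least $M/11$ nats, while the reversed network has capacity at most $492M^{3/4}$. Consequently, the worst-case power gap between an $N$-antenna network and its reverse is $\Theta(\log N)$ dB. The converse rests on the fact that many weak relays, however they code, act almost linearly when heard through a common noisy receiver. The outcome is different when one of the two hops consists of noiseless finite-capacity links to single-antenna relays. The two capacities then agree to within a factor $O(\log 2M)$, for all gains, powers and link capacities, and for any number of relays.

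**Index Terms**—Cloud radio access network, Gaussian relay network, reciprocity, reverse hypercontractivity, uplink–downlink duality.

## I. INTRODUCTION

The two Gaussian vector channels

$$Y=HX+Z,\qquad \hat Y=H^T\hat X+\hat Z \tag{1}$$

have equal capacities when the noises are standard Gaussian and the power budgets agree [1]. The equality survives when one terminal is split into independent users. This is the uplink–downlink duality of [2], [3], which Yu [4] traced to Lagrangian duality in a minimax problem.

Now place relays between the terminals and let all nodes share one power budget. Reversing every link again transposes the channel matrix, and every cut keeps its singular values. One might therefore expect the capacity to be preserved, at least to within a few decibels. This paper shows that it is not.

### A. Literature Review

Whether duality extends to general Gaussian networks is raised in [5]. Most of the evidence since has been favorable. Duality holds for amplify-and-forward relaying [6] and for compression over finite-capacity links [7]. Reciprocity holds for linear deterministic networks under linear coding [8]. For a single message in a Gaussian network, the approximations in [9], [10] bound the difference between the two capacities by a quantity depending only on the network size. That quantity grows with the size, so it does not bound their ratio.

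Two negative results are relevant. Wired networks with several messages need not remain solvable after reversal [11]. Also, an uplink with two equal-gain relays and finite-capacity links cannot attain the rate of full cooperation [12], [13, Example 1]. The corresponding downlink attains it by sending the message to both relays. Exact equality thus fails, but the ratio in this example is at most two. No single-message Gaussian example with an unbounded ratio appears to be known.

For two-hop networks with one digital hop, [13] approximates both capacities to within an additive gap that grows with the number of relays. For two wireless hops and single-antenna terminals, [14] uses bursty transmission to approximate capacity to within a polylogarithmic factor.

### B. Overview of Main Results

The main result, Theorem 2, is a family of two-hop networks whose capacity exceeds that of the reverse by a factor of order $M^{1/4}$. Here $M$ is the number of antennas at each terminal. The factor is the $17$th root of the number of relays. The links are directed and the gains are specially chosen, and the converse covers all codes. Variants show that the downlink sum capacity can polynomially exceed the uplink sum capacity, and *vice versa*.

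The second result, Theorem 3, concerns two-hop networks with single-antenna relays in which one hop is digital. There the ratio is $O(\log 2M)$ at every signal-to-noise ratio.

Several ingredients come from earlier work. The use of reverse hypercontractivity in relay converses is due to Liu and Özgür [15]. Bounding mutual information by Fisher information through a logarithmic Sobolev inequality follows [16]. The forward code uses the modulo idea of compute-and-forward [17], and Appendix B uses a normalization in the style of operator scaling [18]. The main new step is Lemma 2, which reduces arbitrary relay maps to linear ones.

Section II gives the model and two preliminary results. Section III constructs the network and proves the main theorem. Section IV treats networks with a digital hop, and Section V concludes.

## II. NETWORKS AND THEIR REVERSES

Signals are real, and rates are in nats. A network has $N$ full-duplex antennas, partitioned into nodes, and obeys $Y=HX+Z$ with $Z\sim\mathcal N(0,I_N)$ independent over time. One node has a message for another. Each node transmits a function of its past observations and, at the source, of the message. The expected energy of all nodes over $n$ channel uses is at most $nP$. The capacity is denoted by $C(P)$.

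The *reverse* network has matrix $H^T$, with the source and destination exchanged. Its capacity is $\hat C(P)$.

### A. A General Bound

Standard tools limit how badly reciprocity can fail. For a cut $\Omega$, let $H_\Omega$ be the matrix from the source side to the destination side. The function

$$f(p)=\min_\Omega \tfrac12\log|I+pH_\Omega H_\Omega^T|$$

is the same for a network and its reverse. The input covariance is at most $PI$, so the cut-set bound gives $C(P)\le f(P)$.

Apply noisy network coding [10] to the reverse, with equal input powers and quantization noise variance $N$. The quantization penalty on each cut is at most $\frac N2\log(1+1/N)\le\frac12$. Operating for a fraction $\delta$ of the time gives

$$\hat C\big(7N(N+1)P\big)\ge \delta\big[f(7P/\delta)-\tfrac12\big]. \tag{2}$$

Each determinant is a polynomial in $p$ with nonnegative coefficients. Hence $e^{2f(xP)}-1\ge x(e^{2f(P)}-1)$ for $x\ge1$.

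If $f(P)\ge\frac12$, take $\delta=1$, for which $f(7P)\ge f(P)+\frac12$. If $0<f(P)<\frac12$, take $\delta=2f(P)$, for which $f(7P/\delta)\ge\frac12\log 8>1$. In both cases the right side of (2) is at least $f(P)$.

**Theorem 1:** Every network with $N$ antennas satisfies $\hat C(7N(N+1)P)\ge C(P)$.

### B. A Comparison Lemma

The uplink-type converses below introduce a fictitious observation $T$ of the transmitted signal. The next lemma bounds what a relay can add to $T$. It is essentially contained in [15] and [16], and a proof is given in Appendix A.

**Lemma 1:** Let $V$ and $T$ be obtained from a random vector $X$ by adding independent noises $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,w\sigma^2I)$, respectively, where $0<w<1$. Let $U$ be generated from $V$ by a kernel $p(u|v)$.

a) If $U$ takes finitely many values, then $I(X;U|T)\le wH(U)$.

b) If $w=\frac12$ and $p(u|v)$ is positive and smooth in $v$, then

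$$I(X;U|T)\le\frac{\sigma^2}{2}\,\mathbb E\|\nabla_v\log p(U|V)\|^2 .$$

## III. FAILURE OF RECIPROCITY

### A. The Network

Let $q\ge4$ be a power of two, and set

$$M=q^4,\qquad m=q^{12},\qquad \epsilon=(qm)^{-1/2}.$$

The construction uses sign vectors $a_1,\dots,a_m\in\{\pm1\}^M$ with the following property.

**(O)** For uniformly distributed $j$, the products $a_j(k)a_j(l)$, $k<l$, are orthonormal.

The usual BCH construction supplies them. Identify the coordinates with the field $\mathbb F_M$. Take the $M^2$ vectors $x\mapsto(-1)^{\mathrm{Tr}(\alpha x+\beta x^3)}$, $\alpha,\beta\in\mathbb F_M$, each $M$ times. Property (O) holds because $x+y$ and $x^3+y^3$ determine a pair $\{x,y\}$ of distinct elements.

The terminals $\mathsf A$ and $\mathsf B$ have $M$ antennas each. There are $qMm=q^{17}$ single-antenna relays, indexed by $(u,k,j)\in[q]\times[M]\times[m]$. The index $u$ is called the *batch*. With $e_k$ the $k$th unit vector, put

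$$h_{kj}=4a_j+e_k,\qquad\text{so that}\qquad \|h_{kj}\|^2\le17M .$$

The network from $\mathsf A$ to $\mathsf B$ is

$$Y_{ukj}=h_{kj}^TX+Z_{ukj},\qquad Y_k=\epsilon\sum_{u,j}X_{ukj}+Z_k. \tag{3}$$

Here $X$ is sent by $\mathsf A$, and $Y_k$ is received at antenna $k$ of $\mathsf B$. The reverse network is

$$\hat Y_{ukj}=\epsilon\hat X_k+\hat Z_{ukj},\qquad \hat Y=\sum_{u,k,j}h_{kj}\hat X_{ukj}+\hat Z. \tag{4}$$

### B. The Forward Direction

Let $\mathsf A$ send $X=\frac\pi2 b$ with $b\in\{\pm1\}^M$. Let each relay send $\epsilon$ times the sine of its previous observation. The total power is at most $(\pi^2/4+1)M<3.5M$.

Since $h_{kj}^TX=2\pi a_j^Tb+\frac\pi2b_k$, the sine removes all interference:

$$\sin Y_{ukj}=b_k\cos Z_{ukj}.$$

Therefore $Y_k=c_kb_k+Z_k$, where $c_k$ is an average of cosines of standard Gaussian variables. For uniform $b_k$, this gives $\mathbb E[b_kY_k]=e^{-1/2}$ and $\mathbb EY_k^2\le2$. By the Pinsker and Cauchy–Schwarz inequalities,

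$$I(b_k;Y_k)\ge\tfrac12\,\mathbb E\big(\mathbb E[b_k|Y_k]\big)^2\ge\frac1{4e}>\frac1{11}.$$

Coding separately on the $M$ streams yields

$$C(3.5M)\ge M/11. \tag{5}$$

### C. Weak Relays Act Linearly

In the reverse network, a single relay learns very little about $\hat X_k$. The useful quantity is the sum of many observations, and that sum must be formed over the air. The next lemma limits how well one batch can do this.

A block of $n$ channel uses at one antenna is regarded as a vector in $\mathbb R^n$. A block at $M$ antennas is a vector in $\mathbb R^M\otimes\mathbb R^n$.

**Lemma 2:** For $i=(k,j)\in[M]\times[m]$, let $Z_i\sim\mathcal N(0,I_n)$ be independent. Let $F_i\in\mathbb R^n$ be an arbitrary function of $Z_i$. Define

$$S=\sum_ih_i\otimes F_i+Z,\qquad \xi_k=\frac1{\sqrt m}\sum_jZ_{kj},\qquad \mathcal E=\sum_i\|h_i\|^2\,\mathbb E\|F_i\|^2,$$

where $Z\sim\mathcal N(0,I_{Mn})$ is independent of the $Z_i$. Then $\xi=(\xi_1,\dots,\xi_M)$ satisfies

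$$\mathbb E\big\|\mathbb E[\xi|S]\big\|^2\le128\,nq^2+12.5\,\mathcal E/q^6. \tag{6}$$

For comparison, $\mathbb E\|\xi\|^2=nq^4$. The proof reduces (6) to the following matrix inequality, which is proved in Appendix B.

**Lemma 3:** Let $\Theta_1,\dots,\Theta_M$ be $Mn\times n$ matrices, and write $\Theta(h)=\sum_kh(k)\Theta_k$. For arbitrary $n\times n$ matrices $G_{kj}$, form the square matrices

$$B_j=\big[\Theta(h_{1j})G_{1j}\ \cdots\ \Theta(h_{Mj})G_{Mj}\big].$$

Then

$$\frac1{\sqrt m}\sum_j\operatorname{tr}B_j\le4q\sqrt n\,\Big(\sum_j\|B_j\|_F^2\Big)^{1/2}. \tag{7}$$

*Proof of Lemma 2:* Assume $\mathcal E<\infty$. Write $g=(g_1,\dots,g_M)=\mathbb E[\xi|S]$ and $\zeta=m^{-1/2}$. Define $x,y\ge0$ by

$$x^2=\mathbb E\|g\|^2,\qquad y^2=\zeta\mathcal E=\mathcal E/(\zeta m).$$

Bessel's inequality will be used in the form

$$\mathbb E[vv^T]\preceq I\quad\Longrightarrow\quad\|\mathbb E[v'v^T]\|_F^2\le\mathbb E\|v'\|^2. \tag{8}$$

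Any conditional expectation of a standard Gaussian vector satisfies the hypothesis of (8). In particular, $g$ does.

*Step 1: Split the receiver noise.* Write $Z=\sqrt\zeta\,Z'+\sqrt{1-\zeta}\,Z''$ with $Z',Z''$ independent and standard. Let $N_i=(h_i^T\otimes I)Z'/\|h_i\|$, which is $\mathcal N(0,I_n)$, and define

$$S_i=\|h_i\|F_i+\sqrt\zeta\,N_i,\qquad W_i=\mathbb E[Z_i|S_i].$$

The vector $S$ is a function of $S_i$, the other $Z_{i'}$, the noise $Z''$, and the part of $Z'$ orthogonal to $h_i\otimes\mathbb R^n$. The last three are jointly independent of $(Z_i,N_i)$. Hence

$$\mathbb E[gZ_i^T]=\mathbb E[gW_i^T]. \tag{9}$$

A distribution with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. So

$$\mathbb E\|W_i\|^2\le2I(Z_i;S_i)\le\|h_i\|^2\,\mathbb E\|F_i\|^2/\zeta,$$

and summing over $i$ gives

$$\sum_i\mathbb E\|W_i\|^2\le\mathcal E/\zeta. \tag{10}$$

*Step 2: Decompose $W_i$.* The conditional mean $\mathbb E[W_i|Z']$ is a centered function of $N_i$. In its Hermite expansion, let $L_i$ be the linear part and let $Q_i$ collect the terms of degree two and higher. Then

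$$W_i=D_i+L_i+Q_i,\qquad D_i=W_i-\mathbb E[W_i|Z'].$$

Given $Z'$, the $D_i$ are independent and centered. They are therefore mutually uncorrelated, and $\mathbb E[D_iD_i^T]\preceq\mathbb E[W_iW_i^T]\preceq I$. By (10),

$$\sum_k\mathbb E\Big\|\frac1{\sqrt m}\sum_jD_{kj}\Big\|^2\le\frac{\mathcal E}{\zeta m}=y^2. \tag{11}$$

The vector $g$ depends on $Z'$ only through $Z$. Thus $\mathbb E[gQ_i^T]=\mathbb E[g\bar Q_i^T]$, where $\bar Q_i=\mathbb E[Q_i|Z]$. Conditioning on $Z$ multiplies the norm of a Hermite component of degree $d$ by $\zeta^{d/2}$. So, again by (10),

$$\sum_i\mathbb E\|\bar Q_i\|^2\le\zeta^2\cdot\mathcal E/\zeta=y^2. \tag{12}$$

*Step 3: Bound the linear part.* Let $\Theta_k=\mathbb E[g(Z'_k)^T]$, where $Z'_k$ is the $k$th block of $Z'$. Since $L_i$ is linear in $N_i$, there is a matrix $G_i$ with $\mathbb E[gL_i^T]=\Theta(h_i)G_i$. Let $B_j$ be as in Lemma 3. By (9),

$$\mathbb E[gL_i^T]=\mathbb E[gZ_i^T]-\mathbb E[gD_i^T]-\mathbb E[g\bar Q_i^T].$$

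Apply (8) three times, taking $v$ to be the stacked $Z_i$, the stacked $D_i$, and $g$. Together with (12), this gives

$$\Big(\sum_j\|B_j\|_F^2\Big)^{1/2}\le2x+y. \tag{13}$$

*Step 4: Combine.* By (9),

$$x^2=\mathbb E\langle g,\xi\rangle=\frac1{\sqrt m}\sum_{k,j}\mathbb E\langle g_k,\,D_{kj}+\bar Q_{kj}+L_{kj}\rangle .$$

By (11), (12) and the Cauchy–Schwarz inequality, the first two terms contribute at most $xy$ each. The third contributes $m^{-1/2}\sum_j\operatorname{tr}B_j$. Using (7) and (13),

$$x^2\le2xy+4q\sqrt n\,(2x+y).$$

If $x>8q\sqrt n$, then $4q\sqrt n\,y\le xy/2$. In all cases, therefore, $x\le8q\sqrt n+2.5y$. Squaring gives (6). ∎

### D. The Reverse Direction

Consider any code for (4). The relays may even use their entire received blocks noncausally. The source signal $\hat X$ may have any distribution independent of the noises in (4).

Split $\hat Z$ into $q$ independent parts $\hat Z^{(u)}$, each with covariance $I/q$. Give the destination the separate batch outputs

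$$S^{(u)}=\sum_{k,j}h_{kj}\otimes\hat X_{ukj}+\hat Z^{(u)},$$

whose sum is $\hat Y$. Also give it $T$, equal to $\hat X$ plus independent noise $\mathcal N(0,\frac q4I)$.

Fix a batch $u$. Write $\hat Z_{ukj}=(\tilde Z_{kj}+Z_{kj})/\sqrt2$ with independent standard summands. Let $\bar Z_k$ be the average of $\tilde Z_{kj}$ over $j$, and define

$$V_k=\hat X_k+\frac{\bar Z_k}{\sqrt2\,\epsilon},\qquad O_{kj}=\frac{\tilde Z_{kj}-\bar Z_k}{\sqrt2}.$$

Then $V$ is $\hat X$ plus white Gaussian noise of variance $\sigma^2=q/2$. The deviations $O$ are independent of $(\hat X,V,T)$, and

$$\hat Y_{ukj}=\epsilon V_k+O_{kj}+Z_{kj}/\sqrt2. \tag{14}$$

Consequently $U_u=(O,S^{(u)})$ is generated from $V$ by a positive smooth kernel. Differentiating the Gaussian density of (14) gives

$$\nabla_{v_k}\log p(U_u|V)=\sqrt2\,\epsilon\sum_j\mathbb E[Z_{kj}|V,U_u]=\sqrt{2/q}\;\mathbb E[\xi_k|V,U_u].$$

Lemma 1b now yields

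$$I(\hat X;U_u|T)\le\tfrac12\,\mathbb E\big\|\mathbb E[\xi|V,O,S^{(u)}]\big\|^2 .$$

Conditioned on $(V,O)$, the vector $\sqrt q\,S^{(u)}$ has the form in Lemma 2, with $F_{kj}=\sqrt q\,\hat X_{ukj}$. Averaging (6) over $(V,O)$ and using $\|h_{kj}\|^2\le17q^4$,

$$I(\hat X;U_u|T)\le64nq^2+\frac{107}{q}\sum_{k,j}\mathbb E\|\hat X_{ukj}\|^2. \tag{15}$$

The $U_u$ are conditionally independent given $(\hat X,T)$. Hence

$$I(\hat X;\hat Y)\le I(\hat X;T)+\sum_uI(\hat X;U_u|T).$$

The first term is at most $2\,\mathbb E\|\hat X\|^2/q$. With (15) and the total energy constraint,

$$I(\hat X;\hat Y)\le n\big(64q^3+107P/q\big). \tag{16}$$

Fano's inequality and (5) complete the proof of the main result.

**Theorem 2:** Let $M=q^4$, where $q\ge4$ is a power of two. For every $P$, the reverse of the two-hop network (3) satisfies

$$\hat C(P)\le64M^{3/4}+107PM^{-1/4}.$$

In particular,

$$C(4M)\ge M/11,\qquad \hat C(4M)\le492M^{3/4}.$$

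### E. Consequences

Let $\gamma(N)$ be the infimum of all $\gamma\ge1$ such that $\hat C(\gamma P)\ge C(P)$ for every $P$ and every network with at most $N$ antennas.

**Corollary 1:** The worst-case power gap satisfies

$$N^{1/17}/12000\le\gamma(N)\le7N(N+1).$$

It is therefore $\Theta(\log N)$ dB. The same bounds hold if every node is required to have a single antenna.

*Proof:* The upper bound is Theorem 1. For the lower bound, make each antenna of $\mathsf A$ and $\mathsf B$ a separate node. Add a source linked to the former and a destination linked from the latter. There are now at most $2q^{17}$ nodes.

If the new gains are large enough, the two new hops carry the forward streams with total power below $M/2$. So (5) gives $C(4M)\ge M/11$. In reverse, the message reaches its destination through $\hat X\to\hat Y$, and (16) still applies. Thus $492\gamma q^3\ge q^4/11$, that is, $\gamma\ge q/5412$.

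Take $q$ to be the largest power of two with $2q^{17}\le N$, so that $q\ge0.48N^{1/17}$. If no such $q\ge4$ exists, the lower bound is trivial. ∎

**Corollary 2:** Consider two-hop networks with an $M$-antenna base station and $M$ single-antenna users, with $M$ as in Theorem 2 and total power $4M$. In one such network, the downlink sum capacity is at least $M^{1/4}/5412$ times the uplink sum capacity. In another, the same holds with uplink and downlink exchanged.

*Proof:* The forward code encodes and decodes each stream separately. Either $\mathsf B$ or $\mathsf A$ can therefore be split into users without affecting (5). Splitting a terminal cannot increase the reverse capacity. ∎

## IV. APPROXIMATE RECIPROCITY WITH A DIGITAL HOP

Now let $L$ single-antenna relays be connected to a central processor by noiseless links of capacities $C_1,\dots,C_L$. The other terminal has $M$ antennas. The uplink and downlink wireless hops are

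$$Y_l=h_l^TX+Z_l,\qquad\qquad \hat Y=\sum_lh_l\hat X_l+\hat Z,$$

each with total power $P$. Denote the two end-to-end capacities by $C_{\rm u}$ and $C_{\rm d}$. Without loss of generality, $P>0$, every $C_l>0$, and some $h_l\ne0$.

### A. A Common Achievable Rate

Fix $b_l\in[0,1]$ and let $A=\sum_lb_lh_lh_l^T$. In the uplink, send independent Gaussian streams along eigenvectors of $A$, with covariance $\Phi$. Relay $l$ quantizes with noise variance $2/b_l-1$, and is silent if $b_l=0$. Successive Wyner–Ziv coding achieves

$$R=\tfrac12\log|I+\tfrac12\Phi A|$$

with link rates

$$C'_l=R_l-\tfrac12\log(1-b_l/2)\le R_l+b_l/2. \tag{17}$$

Here $R_l\ge0$ is the information about $X$ added by the $l$th quantized signal, so $\sum_lR_l=R$.

The duality theorem of [7, Case IV] concerns single-antenna users and relays. It states that the following two strategies achieve the same rates under the same sum power and link capacities:

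- uplink Wyner–Ziv compression with successive cancellation;
- downlink multivariate compression with dirty-paper coding.

Its complex model, with real gains, amounts to two uses of the present one. Treating the streams as users shows that $R$ is also achievable in the downlink with the same resources.

Let $\rho$ be the supremum of the rates obtained by time-sharing these schemes within the budget $(C_1,\dots,C_L,P)$. Then $0<\rho\le\min(C_{\rm u},C_{\rm d})$.

### B. Decomposing the Channel With the Dual Variables

The rate $\rho$ is concave and nondecreasing in the budget. Let $(\lambda,\nu)\ge0$ be a supergradient. Comparing with the zero budget gives $\sum_l\lambda_lC_l+\nu P\le\rho$. With $\theta=\rho/P\ge\nu$, every scheme therefore satisfies

$$R-\sum_l\lambda_lC'_l-\theta\operatorname{tr}\Phi\le\rho. \tag{18}$$

The relays with $\lambda_l>\frac12$ have total link capacity at most $2\rho$. Set them aside. All sums over $l$ below run over the remaining relays.

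For $0<\delta\le1$, choose $b_l=\min(1,C_l/\delta)$, and let $\alpha_i$ be the eigenvalues of the resulting matrix $A(\delta)$. Put $\tau=48\theta$. Assign power $1/(8\theta)$ to each eigenvector with $\alpha_i>\tau$. Then (17) and (18) give

$$\sum_{\alpha_i>\tau}\Big[\frac14\log\Big(1+\frac{\alpha_i}{16\theta}\Big)-\frac18\Big]\le\rho+\frac\rho{2\delta}.$$

Since $\log3>1$, it follows that

$$\sum_{\alpha_i>\tau}\big[1+2\log(\alpha_i/\tau)\big]\le12\rho/\delta. \tag{19}$$

Set $t=\lceil\log_22M\rceil$, $\delta_0=\min(1,24\rho)$ and $\delta_s=2^{-s}\delta_0$. Let $K$ be $A(\delta_0)/\tau$ with every eigenvalue below one raised to one. If $\delta_0<1$, then (19) forces $K=I$. In either case,

$$\log|K|\le6\rho. \tag{20}$$

Write $\tilde h_l=K^{-1/2}h_l$ and $\tilde A_s=K^{-1/2}A(\delta_s)K^{-1/2}$. Then $\tilde A_0\preceq\tau I$ and $\tilde A_s\preceq2\tilde A_{s-1}$.

Starting from $\mathcal F_0=\mathbb R^M$, split $\mathcal F_{s-1}=\mathcal G_s\oplus\mathcal F_s$ orthogonally for $s=1,\dots,t-1$. The space $\mathcal G_s$ is spanned by the eigenvectors with eigenvalue above $\tau$ of the compression of $\tilde A_s$ to $\mathcal F_{s-1}$. Finally put $\mathcal G_t=\mathcal F_{t-1}$. The projections $\Pi_s$ onto $\mathcal G_s$ satisfy

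$$\Pi_s\tilde A_s\Pi_s\preceq2\tau\Pi_s,\qquad\operatorname{tr}\Pi_s\le12\rho/\delta_s. \tag{21}$$

The first bound holds because $\tilde A_{s-1}$ is at most $\tau$ on $\mathcal F_{s-1}$. For $s<t$, the second follows from (19), $K\succeq I$ and eigenvalue interlacing. For $s=t$, it follows from $M\le12\rho/\delta_t$.

Decompose $\tilde h_l=h'_l+h''_l$, where $h'_l=\sum_{s:\,C_l\le\delta_s}\Pi_s\tilde h_l$. Let $H''$ have columns $h''_l$. By (21),

$$\sum_lC_l\|h'_l\|^2\le\sum_s\delta_s\operatorname{tr}(\Pi_s\tilde A_s)\le24t\rho\tau, \tag{22}$$

$$\|H''\|^2\le\sum_s\|\Pi_s\tilde A_s\Pi_s\|\le2t\tau. \tag{23}$$

This one decomposition gives a converse in each direction.

### C. The Two Converses

*Uplink.* Put $\tilde X=K^{1/2}X$, and let $T$ be $\tilde X$ plus independent noise $\mathcal N(0,I/\tau)$. Split $Y_l=Y'_l+Y''_l$ into observations of $h'^T_l\tilde X$ and $h''^T_l\tilde X$, with independent noises of variance $\frac12$.

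By (23), the pair $(T,Y'')$ observes $\tilde X$ with precision at most $c=(1+4t)\tau$. For an average input covariance $\Phi$,

$$\log|I+cK^{1/2}\Phi K^{1/2}|\le\log|K|+c\operatorname{tr}\Phi .$$

Using (20) and $\tau P=48\rho$,

$$I(X;T,Y'')\le n\big[3+24(1+4t)\big]\rho .$$

Let $U_l$ be the message on link $l$. Conditionally on $Y''$, apply Lemma 1a to $h'^T_l\tilde X$, $Y'_l$ and $h'^T_lT$. This gives

$$I(X;U_l|T,Y'')\le\frac{2\|h'_l\|^2}{\tau}\,nC_l .$$

The bound is trivial when the coefficient is zero or at least one.

The $U_l$ are independent given $(X,T,Y'')$, so these bounds may be summed using (22). Adding $2\rho$ for the links set aside, Fano's inequality gives

$$C_{\rm u}\le(29+144t)\rho .$$

*Downlink.* Reveal the links set aside to the receiver, at a cost of $2\rho$. Let $S=\sum_l\tilde h_l\otimes\hat X_l$. Raising the noise covariance from $I$ to $K$ cannot decrease the output entropy. So the remaining mutual information is at most

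$$\frac n2\log|K|+I(S;S+\hat Z).$$

For $\eta\in[0,1]$, let $Y_\eta=\sqrt\eta\,S+\hat Z$ and $\bar S=\mathbb E[S|Y_\eta]$. With $U_l$ again the message on link $l$, define

$$\mu(\eta)=\mathbb E\|S-\bar S\|^2,\qquad \mu_l(\eta)=\mathbb E\big\|\mathbb E[S|U_l,Y_\eta]-\bar S\big\|^2 .$$

The I-MMSE identity [19], with and without conditioning on $U_l$, gives

$$I(S;Y_1)=\tfrac12\int_0^1\mu\,d\eta,\qquad \tfrac12\int_0^1\mu_l\,d\eta=I(U_l;Y_1)\le nC_l .$$

Expand $\mu=\mathbb E\langle S,S-\bar S\rangle$ using $\tilde h_l=h'_l+h''_l$. Since $\hat X_l$ is a function of $U_l$, the Cauchy–Schwarz inequality yields

$$\mu\le\Big(nP\sum_l\|h'_l\|^2\mu_l\Big)^{1/2}+\|H''\|\,(nP\mu)^{1/2}.$$

By (23) and the arithmetic–geometric mean inequality,

$$\mu\le(1+2t)\tau nP+\frac1\tau\sum_l\|h'_l\|^2\mu_l .$$

Integrating, and using (20) and (22), gives $C_{\rm d}\le(29+72t)\rho$. The following has been proved.

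**Theorem 3:** Consider a two-hop network with one $M$-antenna terminal, any number of single-antenna relays, and noiseless links to a central processor. For all gains, powers and link capacities,

$$\rho\le\min(C_{\rm u},C_{\rm d})\le\max(C_{\rm u},C_{\rm d})\le173\,\lceil\log_22M\rceil\,\rho .$$

Thus the two capacities agree to within a factor $173\lceil\log_22M\rceil$. Time-shared Gaussian compression achieves each of them to within the same factor.

## V. CONCLUSION

Reciprocity is a property of many Gaussian coding strategies, but it is not a property of Gaussian network capacity, even approximately. With two wireless hops, reversing the links can reduce the capacity of a single-message network by a factor of order $M^{1/4}$. With single-antenna relays and one digital hop, the loss is at most logarithmic in $M$.

The separation is asymptotic, and its constants have not been optimized. Corollary 1 determines the order of the worst-case gap in decibels, but leaves the exponent between $1/17$ and $2$. The converse does not cover networks in which links are available in both directions at once.

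## APPENDIX A
## PROOF OF LEMMA 1

Let $G\sim\mathcal N(0,w\sigma^2I)$ and $G'\sim\mathcal N(0,(1-w)\sigma^2I)$ be independent. Two Gaussian inequalities are used for a function $f\ge0$. An expectation without an argument is taken at $G+G'$.

Borell's reverse hypercontractivity [20], [15, Lemma 2] states that

$$\mathbb E_G\log\mathbb E_{G'}f(G+G')\ge\frac1{1-w}\log\mathbb Ef^{1-w}. \tag{24}$$

Gross's inequality [21] states that, for smooth positive $f$ with $\mathbb Ef=1$,

$$\mathbb E[f\log f]\le\frac{\sigma^2}2\,\mathbb E\big[f\,\|\nabla\log f\|^2\big]. \tag{25}$$

Define the kernel $r(u|z)=\mathbb E\,p(u|z+G')$. Since $U$ and $T$ are independent given $X$, nonnegativity of divergence gives

$$I(X;U|T)\le\mathbb E\log\frac{p_{U|X}(U|X)}{r(U|T)}.$$

For fixed $(x,u)$, take $f(z)=p(u|x+z)/p_{U|X}(u|x)$, so that $\mathbb Ef=1$. Jensen's inequality under the measure with density $f$ gives $\log\mathbb Ef^{1-w}\ge-w\,\mathbb E[f\log f]$. Substituting into (24) and averaging over $(x,u)$,

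$$I(X;U|T)\le\frac w{1-w}\,I(V;U|X). \tag{26}$$

For part a), insert $I(V;U|X)\le H(U|X)\le H(U)-I(X;U|T)$ into (26). For part b), bound $I(V;U|X)$ by averaging (25) over $(x,u)$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

The idea is to show that $B_j$ is close to a matrix of rank about $q^2n$, on average over $j$. The matrices $\Theta_k$ are first normalized.

*Normalization.* Put $\kappa=2q^2$ and fix $\eta>0$. For $\Omega\succeq0$, define

$$\Sigma(\Omega)=\eta I+\sum_k\Theta_k^T\Omega\Theta_k,\qquad \mathcal T(\Omega)=\Big(I+\kappa\sum_k\Theta_k\Sigma(\Omega)^{-1}\Theta_k^T\Big)^{-1}.$$

The map $\mathcal T$ is continuous and order preserving, and $0\prec\mathcal T(0)\preceq\mathcal T(\Omega)\preceq I$. Its iterates from $I$ therefore decrease to a positive definite fixed point $\Omega$. Set

$$\Sigma=\Sigma(\Omega),\qquad\Psi_k=\Omega^{1/2}\Theta_k\Sigma^{-1/2},\qquad\Lambda=\sum_k\Psi_k\Psi_k^T .$$

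The definition of $\Sigma$ and the fixed-point equation become

$$\sum_k\Psi_k^T\Psi_k+\eta\Sigma^{-1}=I_n,\qquad\kappa\Lambda=I-\Omega .$$

Consequently $\|\Psi_k\|\le1$, $\operatorname{tr}\Lambda\le n$ and $\operatorname{tr}\Lambda^2\le n/\kappa$. Also,

$$\|I-\Omega^{1/2}\|_F^2\le\operatorname{tr}(I-\Omega)\le\kappa n. \tag{27}$$

*Few small singular values.* Write $\Psi(h)=\sum_kh(k)\Psi_k$. Then $\Psi(a_j)^T\Psi(a_j)+\eta\Sigma^{-1}=I+\Delta_j$, where

$$\Delta_j=\sum_{k<l}a_j(k)a_j(l)\big(\Psi_k^T\Psi_l+\Psi_l^T\Psi_k\big).$$

By property (O),

$$\frac1m\sum_j\|\Delta_j\|_F^2\le2\sum_{k,l}\|\Psi_k^T\Psi_l\|_F^2=2\operatorname{tr}\Lambda^2\le\frac{n}{q^2}.$$

Let $r_j$ be the number of eigenvalues of $\Delta_j$ below $-\frac34$. Then

$$\frac1m\sum_jr_j\le\frac{16n}{9q^2}. \tag{28}$$

Fix $j$, and consider the stacked matrices

$$A_k=\begin{bmatrix}4\Psi(a_j)+\Psi_k\\ 4\sqrt\eta\,\Sigma^{-1/2}\end{bmatrix}.$$

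For $v$ in a subspace of codimension $r_j$,

$$\|A_kv\|\ge4\sqrt{v^T(I+\Delta_j)v}-\|v\|\ge\|v\| .$$

So $A_k$ has at most $r_j$ singular values below one.

*Splitting the trace.* Write $\Sigma^{1/2}G_{kj}=\Gamma'_k+\Gamma''_k$. Here $\Gamma'_k$ is obtained by projecting the columns onto the right singular subspace of $A_k$ with singular values below one. Then $\operatorname{rank}\Gamma'_k\le r_j$ and $\|\Gamma''_k\|_F\le\|A_k\Gamma''_k\|_F$. By orthogonality and $\Omega\preceq I$,

$$\sum_k\big(\|A_k\Gamma'_k\|_F^2+\|A_k\Gamma''_k\|_F^2\big)\le\beta_j^2:=\|B_j\|_F^2+16\eta\sum_k\|G_{kj}\|_F^2 .$$

With $[\,\cdot\,]_k$ denoting horizontal concatenation over $k$,

$$\Omega^{1/2}B_j=\big[\Psi(h_{kj})\Gamma'_k\big]_k+4\Psi(a_j)\big[\Gamma''_k\big]_k+\big[\Psi_k\Gamma''_k\big]_k .$$

The three terms are bounded as follows.

- The first has rank at most $Mr_j$ and Frobenius norm at most $\beta_j$.
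- The second has rank at most $n$. It equals $[\Psi(h_{kj})\Gamma''_k]_k-[\Psi_k\Gamma''_k]_k$, so its Frobenius norm is at most $2\beta_j$.
- The third has nuclear norm at most $\sum_k\|\Psi_k\|_F\|\Gamma''_k\|_F\le\sqrt n\,\beta_j$.

The trace of a matrix of rank $r$ is at most $\sqrt r$ times its Frobenius norm. Using (27) for the remaining part $(I-\Omega^{1/2})B_j$,

$$\operatorname{tr}B_j\le\big(\sqrt{\kappa n}+\sqrt{Mr_j}+3\sqrt n\big)\beta_j .$$

Sum over $j$, and apply the Cauchy–Schwarz inequality and (28):

$$\frac1{\sqrt m}\sum_j\operatorname{tr}B_j\le\Big(\sqrt2\,q+\frac43q+3\Big)\sqrt n\,\Big(\sum_j\beta_j^2\Big)^{1/2}.$$

The first factor is at most $4q$ for $q\ge4$. Letting $\eta\to0$ proves (7). ∎
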